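# Isotonic Quantile Regression: Correcting the Bootstrap from Its Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonparametric bootstrap is inconsistent for the isotonic quantile regression estimator. This paper asks whether the sampling distribution can nevertheless be recovered from $B$ ordinary bootstrap replicates at a single point. Consider a smooth heteroscedastic model with random design and a positive slope at that point, and let $B\to\infty$ with $\log B=o(n^{2/5})$. An expansion of the conditional bootstrap tails shows that the range of the replicates, divided by a known constant, consistently estimates the scale of the Chernoff limit. Its relative error is asymptotically normal with variance $1/(9\log B)$, and no function of the estimate and its replicates has a better local minimax rate. The midrange of the replicates is asymptotically normal and converges faster than the estimator itself. When the target is the point at which the quantile curve crosses a given level, the range also attains the optimal constant.

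*AMS* (2000) *subject classification.* 62G08, 62G09, 62G20.

*Keywords and phrases.* Isotonic quantile regression, cube-root asymptotics, bootstrap, moderate deviations, local minimax bound.

## 1 Introduction

Fix $\lambda\in(0,1)$, and let $\{(y_i,x_i)\}_{i=1}^n$ be a random sample from the model
$$y=f(x)+\epsilon,\qquad Q_\lambda(\epsilon|x)=0,$$
where $f$ is nondecreasing and $Q_\lambda$ denotes the smallest $\lambda$-quantile. Write $h$ for the density of $x$, and $G(\cdot|x)$ and $g(\cdot|x)$ for the conditional cdf and density of $\epsilon$. The estimator of Casady and Cryer (1976) is
$$\hat f(x)=\max_{a\le x}\ \min_{v\ge x}\ Q_\lambda(y_i:a\le x_i\le v),\tag{1}$$
where $a$ ranges over the design points and $\max\emptyset=-\infty$.

At an interior point $x_0$, put $\theta=f(x_0)$, $\beta=f'(x_0)$, $h_0=h(x_0)$, $g_0=g(0|x_0)$ and $\sigma^2=\lambda(1-\lambda)$. For $\beta>0$ and under smoothness conditions, Abrevaya (2005) showed that
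$$\frac{\hat f(x_0)-\theta}{s_n}\xrightarrow{d}\mathcal Z,\qquad s_n\equiv\left\{\frac{4\sigma^2\beta}{nh_0g_0^2}\right\}^{1/3},\tag{2}$$
where $\mathcal Z$ has Chernoff's distribution; see also Wright (1984). Estimating the sampling distribution thus amounts to estimating $s_n$.

To avoid estimating $\beta$, $h_0$ and $g_0$, Abrevaya (2005) proposed running the ordinary bootstrap and correcting its output afterwards by a universal factor. He also recommended a large number of replications. The factor comes from a nonrandom conditional limit asserted by Abrevaya and Huang (2005). For the closely related Grenander estimator, Kosorok (2008) and Sen, Banerjee and Woodroofe (2010) proved that the bootstrap is inconsistent. The latter authors also gave strong evidence, partly numerical, that no such conditional limit exists. This casts doubt on one particular correction, but leaves a more basic question open. *Can any correction of the ordinary bootstrap output recover $s_n$, and how many replications does it need?*

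The known consistent resampling methods change the bootstrap itself. They reduce the resample size (Lee and Pun (2006)), draw from a smoothed or fitted model (Léger and MacGibbon (2006), Tran et al. (2026)), or reshape the objective function (Cattaneo, Jansson and Nagasawa (2020, 2024)). Other methods give valid intervals without recovering the scale, by using a pivot (Banerjee and Wellner (2001), Deng, Han and Zhang (2021)) or a recalibrated level (Chakraborty and Ghosal (2021)). We are not aware of an earlier consistent correction based only on the ordinary replicates at one point, or of a bound on the information that they contain.

This paper provides both, under the assumptions of Section 2. Let $f_1^*,\dots,f_B^*$ be the replicates of $\hat f(x_0)$. If $B\to\infty$ and $\log B=o(n^{2/5})$, then
$$\frac{\max_jf_j^*-\min_jf_j^*}{(12\log B)^{1/3}}\tag{3}$$
estimates $s_n$ with relative error of order $(\log B)^{-1/2}$. No correction improves on this order in the local minimax sense.

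Section 2 gives an expansion of the bootstrap tails. Section 3 derives the correction and the lower bound. Section 4 applies the results to crossing points, for which the optimal constant is also found. The proofs are in the Appendix.

## 2 Results

Fix $K>2$, and suppose that $J\equiv[x_0-1/K,\,x_0+1/K]\subset[0,1]$.

ASSUMPTION 1. (Design) The covariate has a density $h$ on $[0,1]$. On $J$, this density is $K$-Lipschitz with values in $[1/K,K]$.

ASSUMPTION 2. (Quantile function) The function $f$ is nondecreasing on $[0,1]$. On $J$, it has a $K$-Lipschitz derivative with values in $[1/K,K]$.

ASSUMPTION 3. (Errors) For every $x$, $G(0|x)=\lambda$, and $G(\cdot|x)$ has a density on $[-1/K,1/K]$ with values in $[1/K,K]$. This density $g(z|x)$ is $K$-Lipschitz in $(z,x)$ on $[-1/K,1/K]\times J$.

Let $\mathcal P(K)$ be the class of pairs $(P,x_0)$ satisfying these assumptions. Unless it is said to be fixed, the pair may vary with $n$, so the results are uniform over $\mathcal P(K)$.

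Let $f^*(x)$ be the estimator (1) computed from $n$ pairs drawn with replacement, and let $P^*$ denote probability given the data. Define
$$u_i=x_i-x_0,\qquad e_i=\lambda-1(\epsilon_i\le0),\qquad \kappa=g_0\beta/\sigma^2,\qquad c_n=s_n/\beta,$$
and
$$S^\pm(t)=\kappa\sum_{i=1}^n(c_nt-|u_i|)\,e_i\,1(0<\pm u_i\le c_nt).$$
The constants satisfy
$$nh_0\sigma^2\kappa^2c_n^3=4.\tag{4}$$
Hence $S^\pm(t)$ has mean zero and variance $\frac43t^3(1+o(1))$ when $c_nt\to0$.

THEOREM 2.1 *Let Assumptions 1–3 hold, and let $t=t_n\to\infty$ with $t=o(n^{2/15})$. Then*
$$\log P^*\{f^*(x_0)>\theta+s_nt\}=-\tfrac23t^3+S^+(t)+o_p(t^{3/2}),$$
$$\log P^*\{f^*(x_0)\le\theta-s_nt\}=-\tfrac23t^3-S^-(t)+o_p(t^{3/2}).$$

Groeneboom (1989) showed that $\log P(\mathcal Z>t)\sim-\frac23t^3$. The leading term in Theorem 2.1 is therefore the correct one. Informally, the bootstrap fails because it treats the sampling noise as part of the drift. A deviation of $t$ units involves a window of length $c_nt$, and over a long window the true drift dominates this noise.

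In particular, suppose that $\alpha_n\to0$ with $\log(1/\alpha_n)=o(n^{2/5})$. The upper $\alpha_n$-quantile of $f^*(x_0)-\hat f(x_0)$, given the data, is then $1+o_p(1)$ times that of $s_n\mathcal Z$. In this regime the factor that reproduces the Chernoff interval is one. By contrast, the factors implied by Table 1 of Abrevaya (2005) fall from 0.88 to 0.67 as the level becomes more extreme.

Gao, Xiong and Zhao (2018) study moderate deviations for the sampling distributions of monotone estimators. Theorem 2.1 concerns the conditional law, and its random second term determines the limit distributions below. Gaussian fluctuations of a conditional rate function are known for randomly weighted sums (Bovier and Mayer (2015)).

## 3 The Corrected Bootstrap

Let $f_1^*,\dots,f_B^*$ be conditionally independent copies of $f^*(x_0)$.

ASSUMPTION 4. (Replications) $B=B_n\to\infty$ and $L\equiv\log B=o(n^{2/5})$.

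Put $T=(3L/2)^{1/3}$. For $r\in(0,1]$, let $U_r^+$ and $U_r^-$ be the $k_r$-th largest and $k_r$-th smallest replicates, where $k_r=\lceil B^{1-r^3}\rceil$. Write $H_r=(U_r^+-U_r^-)/2$ and $C_r=(U_r^++U_r^-)/2$. For $r\in[0,1)$, define
$$\hat s_r=\frac{H_1-rH_r}{(1-r^2)T},\qquad \hat\theta_r=\frac{C_1-r^2C_r}{1-r^2},$$
omitting the subtracted terms when $r=0$. Thus $\hat s_0$ is the estimator (3), and $\hat\theta_0$ is the midrange.

THEOREM 3.1 *Let Assumptions 1–4 hold, and fix $r\in[0,1)$. Then*
$$3(1+r)\sqrt L\left(\frac{\hat s_r}{s_n}-1,\ \ \frac{\hat\theta_r-\theta}{\sqrt{1+2r}\;T\hat s_r}\right)\xrightarrow{d}N(0,I_2).$$

Whenever (2) holds, it therefore continues to hold with $\hat s_r$ in place of $s_n$. The resulting interval is asymptotically equivalent to the one that uses the true $\beta$, $h_0$ and $g_0$.

The second coordinate gives an interval that needs no Chernoff table. With $z_{\alpha/2}$ the upper normal quantile,
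$$\text{midrange}\ \pm\ z_{\alpha/2}\,\frac{\text{range}}{6\sqrt{\log B}}$$
has limiting coverage $1-\alpha$. Its length is of order $n^{-1/3}(\log B)^{-1/6}$, a vanishing fraction of the length of the Chernoff interval. The proof shows where the gain comes from. With $b=c_nT$,
$$\hat\theta_0-\theta=\frac1{nbh_0g_0}\sum_{i=1}^n\Big(1-\frac{|u_i|}{b}\Big)_+e_i+o_p\big((nb)^{-1/2}\big).$$
This is the linear term of a kernel quantile estimator with a triangular kernel. The number of replications acts as a smoothing parameter, with bandwidth of order $(\log B/n)^{1/3}$.

The next result shows that the logarithmic rate for $s_n$ cannot be improved. Given $P$ and $|\eta|\le1/2$, let $P_\eta$ have the same distribution of $(x,\epsilon)$ and the quantile function
$$f_\eta=\theta+(1+\eta)(f-\theta).$$
Its scale is $s_n(\eta)=(1+\eta)^{1/3}s_n$. Below, $N$ is a standard normal variable.

THEOREM 3.2 *Fix $(P,x_0)\in\mathcal P(K)$ and let Assumption 4 hold. Let $\tilde s_n$ be any measurable function of $(\hat f(x_0),f_1^*,\dots,f_B^*)$. The function may depend on $n$ and $P$, but not on $\eta$. Then, for all $z>0$ and $\eta_0\in(0,1/2]$,*
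$$\liminf_{n\to\infty}\sup_{|\eta|\le\eta_0}P_\eta\left\{\sqrt L\,\Big|\frac{\tilde s_n}{s_n(\eta)}-1\Big|>z\right\}\ \ge\ P\big(|N|>12\sqrt2\,z\big).$$

On the scale $L^{-1/2}$, the standard deviation in Theorem 3.1 approaches $1/6$ as $r\uparrow1$, while the lower bound is $1/(12\sqrt2)$. The rate is thus settled, and the constant is determined only within a factor of $2\sqrt2$.

It also follows that no correction with bounded $B$ is consistent uniformly in $|\eta|\le\eta_0$. If one were, its relative error would be uniformly $o_p(\delta_n)$ for some $\delta_n\to0$. Theorem 3.2 would then fail for a sequence $B_n$ increasing so slowly that $\delta_n^2\log B_n\to0$.

These results describe the information in the bootstrap output, and they make no claim about accuracy at customary values of $B$. Halving the asymptotic error of $\hat s_r$ requires replacing $B$ by $B^4$, and at $B=1000$ the remainder terms need not be small.

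## 4 Application to Crossing Points

Suppose now that the level $\theta$ is given and that the point $x_0$ solving $f(x_0)=\theta$ is unknown. In the birthweight setting of Abrevaya (2005), $x_0$ could be the first-child weight at which the 10% quantile of second-child weight passes 2500 grams.

The natural estimator is $\hat\chi=\inf\{x:\hat f(x)>\theta\}$, and the corresponding Chernoff scale is $c_n=s_n/\beta$. Under $P_\eta$ this scale is $c_n(\eta)=(1+\eta)^{-2/3}c_n$. Let $\chi_1^*,\dots,\chi_B^*$ be the bootstrap replicates of $\hat\chi$, and put
$$\hat c=\frac{\max_j\chi_j^*-\min_j\chi_j^*}{(12\log B)^{1/3}}.$$

THEOREM 4.1 *Let Assumptions 1–4 hold.*

*(i)* $3\sqrt L\,(\hat c/c_n-1)\xrightarrow{d}N(0,1)$.

*(ii) Fix $(P,x_0)$, and let $\tilde c_n$ be any measurable function of $(\hat\chi,\chi_1^*,\dots,\chi_B^*)$ not depending on $\eta$. For all $z>0$ and $\eta_0\in(0,1/2]$,*
$$\liminf_{n\to\infty}\sup_{|\eta|\le\eta_0}P_\eta\left\{\sqrt L\,\Big|\frac{\tilde c_n}{c_n(\eta)}-1\Big|>z\right\}\ \ge\ P(|N|>3z).$$

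Since (i) is uniform, $\hat c$ attains the bound in (ii). Once the largest and smallest replicates are known, the other $B-2$ cannot lower the asymptotic minimax risk.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$. The proof of Theorem 2.1 combines the switch relation of Groeneboom (1985) with Poissonization and Cramér's change of measure.

For nonnegative integer weights $w_i$, let
$$Y_y(x)=\sum_iw_i\{1(y_i\le y)-\lambda\}1(x_i\le x),\qquad x\in\mathbb R,$$
and let $\chi(y)$ be the supremum of the maximizers of $Y_y$. The weighted $\lambda$-quantile of a block exceeds $y$ exactly when $\sum w_i\{\lambda-1(y_i\le y)\}>0$ over the block. The weighted version $f^w$ of (1) therefore satisfies
$$f^w(x)>y\iff\max_{a\le x}Y_y(a)>\max_{v\ge x}Y_y(v)\iff\chi(y)\le x.\tag{5}$$
Unit weights give $\hat f$, and multinomial weights give $f^*$. Let $P^\circ$ and $E^\circ$ refer to independent Poisson(1) weights, given the data.

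LEMMA A.1 *Let $I\subset\{1,\dots,n\}$ satisfy $n-|I|\ge cn$. The density of $(w_i)_{i\in I}$ under $P^*$ with respect to its law under $P^\circ$ is at most $C$. For each $D$ and all large $n$, it is at least a constant $c_D>0$ on $\{|\sum_I(w_i-1)|\le D\sqrt n\}$.*

PROOF. Multinomial weights are Poisson weights conditioned to sum to $n$. At $\sum_Iw_i=j$, the density is therefore
$$P\{\mathrm{Poi}(n-|I|)=n-j\}\big/P\{\mathrm{Poi}(n)=n\}.$$
Both bounds follow from Stirling's formula. ∎

LEMMA A.2 *Let $\zeta_i$ be independent, with $|\zeta_i|\le1$, $E\zeta_i\le-\mu$ and $E\zeta_i^2\le\sigma^2+|E\zeta_i|$. Let the $w_i$ be independent Poisson(1) variables, independent of the $\zeta_i$, or let them all equal one. For small $\mu>0$ and all $a\ge0$,*
$$P\Big\{\max_j\sum_{i\le j}w_i\zeta_i>a\Big\}\le\exp\{-(\mu/\sigma^2-C\mu^2)a\}.$$

PROOF. Put $\tau=\mu/\sigma^2-C\mu^2$. For Poisson weights and an absolute constant $C_0$,
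$$Ee^{\tau w_i\zeta_i}=E\exp(e^{\tau\zeta_i}-1)\le1+\tau\{-\mu(1-\tau)+\tau\sigma^2+C_0\tau^2\}.$$
This is at most one if $C$ is large enough. By Jensen's inequality, the same is true for unit weights. Now apply the maximal inequality for nonnegative supermartingales. ∎

**Proof of Theorem 2.1.** Put $b=c_nt$ and $\Lambda=\frac23t^3$. By (4), $\Lambda=nh_0\sigma^2\kappa^2b^3/6$. The conditions on $t$ give $\Lambda\to\infty$ and $nb^5\to0$, so that $b\Lambda=o(\sqrt\Lambda)$. Define
$$\xi_i=\lambda-1(y_i\le\theta+\beta b),\qquad R(v)=-\sum_{0<u_i\le v}w_i\xi_i,$$
$$M_+=\max_{v\ge0}R(v),\qquad M_-=\max_{v\ge0}\sum_{-v<u_i\le0}w_i\xi_i.$$
By (5), the first event in the theorem is $\{M_->M_+\}$.

Let $m(u)=-E(\xi_i|u_i=u)=G(\theta+\beta b-f(x_0+u)\,|\,x_0+u)-\lambda$. Then $|E(\xi_i^2|u_i=u)-\sigma^2|\le|m(u)|$. For fixed $\gamma\in(0,1)$ and large $n$,
$$m(u)=\sigma^2\kappa(b-u)+O(b^2)\qquad\text{for }|u|\le K^2b,\tag{6}$$
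$$m(u)\ge\sigma^2\kappa b-Cb^2\qquad\text{for }u\le0,\tag{7}$$
$$m(u)\le-c\gamma b\qquad\text{for }u\ge(1+\gamma)b.\tag{8}$$
Equation (6) is a Taylor expansion, and it gives (7) on $[-K^2b,0]$. For $u<-K^2b$, monotonicity of $f$ makes the argument of $G$ at least $K^2\beta b$, so $m(u)\ge K\beta b\ge\sigma^2\kappa b$. For (8), the argument of $G$ is at most $-\gamma\beta b/2$.

*Step 1: the exponent.* Let $\varphi_i=\kappa(b-u_i)1(0<u_i\le b)$ and $\Psi=\sum_i(e^{\varphi_i\xi_i}-1)$. By (6) and Assumption 1,
$$E\Psi=-\frac{nh_0\sigma^2\kappa^2}2\int_0^b(b-u)^2du+O(nb^4)=-\Lambda+o(\sqrt\Lambda).$$
For $0<u_i\le b$ we have $P(\xi_i\ne e_i|u_i)=O(b)$. Hence $\Psi-S^+(t)$ has variance $O(nb^4)=o(\Lambda)$, and
$$\Psi=-\Lambda+S^+(t)+o_p(\sqrt\Lambda).\tag{9}$$
We will also use the identity
$$\sum_iw_i\varphi_i\xi_i=-\kappa\int_0^bR(v)\,dv.\tag{10}$$

*Step 2: upper bound.* Let $a=3\Lambda/(\kappa b)$. The sum in (10) is at least $-\kappa bM_+$, so
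$$1(M_-\ge M_+)\le\exp\Big(\sum_iw_i\varphi_i\xi_i\Big)\,e^{\kappa b(M_-\wedge a)}+1(M_->a).$$
The right side involves only weights with $u_i\le b$. With probability tending to one, at least $cn$ observations have $u_i>b$. Lemma A.1 and independence of the Poisson weights then give
$$P^*(M_-\ge M_+)\le C\big\{e^\Psi E^\circ e^{\kappa b(M_-\wedge a)}+P^\circ(M_->a)\big\}.$$

Apply Lemma A.2 given the design, using (7). This yields $EP^\circ(M_->q)\le e^{-\kappa b(1-Cb)q}$ for all $q\ge0$. By Markov's inequality, $P^\circ(M_->a)\le e^{-2\Lambda}$ with probability tending to one. Integrating the tail bound gives
$$EE^\circ e^{\kappa b(M_-\wedge a)}\le1+3\Lambda e^{3Cb\Lambda}=e^{o(\sqrt\Lambda)}.$$
Another application of Markov's inequality, together with (9), shows that
$$\log P^*(M_-\ge M_+)\le\Psi+o_p(\sqrt\Lambda).\tag{11}$$

*Step 3: lower bound.* Let $\nu=\sigma(nh_0b)^{1/2}$. Then $\kappa b\nu=\sqrt{6\Lambda}$ and $nb^3=o(\nu)$. Fix $\delta\in(0,1)$ and put
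$$d=\frac{4\delta b}{\sqrt{6\Lambda}},\qquad\psi_i=\varphi_i+2\kappa b\,1(-d<u_i\le0),\qquad V=\sum_{-d<u_i\le0}w_i\xi_i.$$
Given the data, let $\tilde P$ make the weights independent Poisson variables with means $e^{\psi_i\xi_i}$. Then
$$\frac{dP^\circ}{d\tilde P}=\exp\Big(\Psi+\Psi'-\sum_iw_i\psi_i\xi_i\Big),\qquad\Psi'=\sum_{-d<u_i\le0}(e^{2\kappa b\xi_i}-1).\tag{12}$$
Both $|E\Psi'|$ and $\operatorname{Var}\Psi'$ are at most $Cndb^2\le C'\delta\sqrt\Lambda$, with constants free of $\delta$. Consider the events
$$E_1=\{3\delta\nu<V\le5\delta\nu\},\qquad E_2=\Big\{\sup_{0\le v\le b}|R(v)|\le\delta\nu\Big\},$$
$$E_3=\Big\{\sup_{v\ge b}[R(v)-R(b)]\le2\delta\nu\Big\},\qquad E_4=\Big\{\Big|\sum_{u_i>-d}(w_i-1)\Big|\le D\sqrt n\Big\}.$$
On their intersection, $M_-\ge V>3\delta\nu\ge M_+$. Moreover, (10) gives $\sum_iw_i\psi_i\xi_i\le11\delta\sqrt{6\Lambda}$ there. We bound the four probabilities in turn.

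For $E_1$, use the joint law of the data and the tilted weights. Since $d=o(b)$, (6) gives
$$E(\xi_ie^{2\kappa b\xi_i}|u_i)=\sigma^2\kappa b(1+o(1))\quad\text{on }(-d,0].$$
Thus $EV=4\delta\nu(1+o(1))$ and $\operatorname{Var}V=O(nd)=o(\nu^2)$. It follows that $\tilde P(E_1)\to1$ in probability.

For $E_2$, the $\tilde P$-mean of $R(v)$ is $\bar R(v)=-\sum_{0<u_i\le v}\xi_ie^{\varphi_i\xi_i}$. Given the design, its summands on $(0,b]$ are independent and bounded. By (6), they have means $O(b^2)$ and variances $\sigma^2+O(b)$. The accumulated means are $O_p(nb^3)=o_p(\nu)$. The invariance principle therefore shows that $\bar R(b\,\cdot)/\nu$ converges weakly to a standard Brownian motion $W$ on $[0,1]$.

Given the data, $(R-\bar R)(b\,\cdot)/\nu$ has independent centred increments under $\tilde P$. Its variance function converges uniformly in probability to the identity, and the unscaled summands have bounded fourth moments. Its conditional law thus converges in probability to that of $W$ in the bounded Lipschitz metric. Hence
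$$\tilde P(E_2)\ge\Gamma\big(\bar R(b\,\cdot)/\nu\big)+o_p(1),\qquad\Gamma(\omega)\equiv E\big(1-\|\omega+W\|_\infty/\delta\big)_+.$$
The functional $\Gamma$ is continuous. By the support theorem for Wiener measure, it is positive at every continuous path starting at zero. So for each $\alpha>0$ there is a $p>0$ such that $\tilde P(E_2)\ge p$ with probability at least $1-\alpha$, for all large $n$.

For $E_3$, note that the weights with $u_i>b$ are not tilted, and again use the joint law. On $(b,(1+\gamma)b]$ the increments of $R$ have conditional means at most $Cb^2$, and these bounds sum to $o_p(\nu)$. By Kolmogorov's inequality, a partial sum there exceeds $\delta\nu$ with probability at most $C\gamma/\delta^2+o(1)$. For partial sums starting at $(1+\gamma)b$, Lemma A.2 and (8) bound the corresponding probability by $\exp(-c\gamma\delta b\nu)\to0$. Since $\gamma$ is arbitrary, $\tilde P(E_3)\to1$ in probability.

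The sum in $E_4$ has $\tilde P$-mean $\Psi+\Psi'=O_p(\Lambda)=o_p(\sqrt n)$ and $\tilde P$-variance at most $2n$. We can thus choose $D$ so that $\tilde P(E_4^c)\le p/4$ with probability tending to one.

Altogether, $\tilde P(E_1\cap\dots\cap E_4)\ge p/2$ with probability at least $1-\alpha-o(1)$. These events involve only weights with $u_i>-d$, so Lemma A.1 applies. With (12), it gives
$$\log P^*(M_->M_+)\ge\Psi+\Psi'-11\delta\sqrt{6\Lambda}+\log(c_Dp/2)$$
with probability at least $1-\alpha-o(1)$. Since $\alpha$ and $\delta$ are arbitrary,
$$\log P^*(M_->M_+)\ge\Psi-o_p(\sqrt\Lambda).\tag{13}$$

*Step 4: conclusion.* The first expansion follows from (9), (11) and (13), and it holds for both $\{M_->M_+\}$ and $\{M_-\ge M_+\}$. For the second, use the threshold $\theta-\beta b$ and replace $(u_i,\xi_i,e_i)$ by $(-u_i,-\xi_i,-e_i)$. Relations (6)–(8) hold for the reflected variables. Almost surely no $u_i$ is zero, so the event becomes $\{M_-\ge M_+\}$, while $S^+$ becomes $-S^-$. ∎

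The same notation yields a fact needed below. With unit weights, Lemma A.2 gives $M_-=O_p(1/b)$. Also $M_+\ge R(b)$, which has positive mean of order $nb^2$ and variance $O(nb)$. Since $nb^3\to\infty$, we have $P(M_-\ge M_+)\to0$. Together with the reflected statement, this shows that, under the conditions of Theorem 2.1,
$$P\{\theta-s_nt<\hat f(x_0)\le\theta+s_nt\}\to1.\tag{14}$$

**Proof of Theorem 3.1.** Fix $r\in(0,1]$ and $z\in\mathbb R$, and let $t=rT+zT^{-1/2}$. Then
$$\tfrac23t^3=\log(B/k_r)+2r^2T^{3/2}z+O(1),\qquad\operatorname{Var}\{S^+(t)-S^+(rT)\}=O(1).$$
Define
$$X_n=T^{1/2}\Big(\frac{U_r^+-\theta}{s_n}-rT\Big),\qquad X_n'=\frac{S^+(rT)}{2r^2T^{3/2}},\qquad p_n=P^*\{f^*(x_0)>\theta+s_nt\}.$$
By Theorem 2.1,
$$\log(Bp_n/k_r)=2r^2T^{3/2}\{X_n'-z+o_p(1)\}.$$

Given the data, $X_n>z$ exactly when a Binomial$(B,p_n)$ count is at least $k_r$. By Chebyshev's inequality, this has probability tending to one if $Bp_n/k_r\to\infty$. By Markov's inequality, it has probability tending to zero if $Bp_n/k_r\to0$. Hence, for every $\delta>0$,
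$$P(X_n\le z,\ X_n'\ge z+\delta)+P(X_n>z,\ X_n'\le z-\delta)\to0.$$
Since $X_n'$ is tight, using a finite grid of values of $z$ gives $X_n-X_n'=o_p(1)$. This last step is the lemma of Ghosh (1971). The lower order statistic is treated in the same way, and we obtain
$$\frac{U_r^\pm-\theta}{s_n}=\pm rT+\frac{S^\pm(rT)}{2r^2T^2}+o_p(T^{-1/2}).\tag{15}$$

By (4) and the Lindeberg theorem, jointly for finitely many $r$,
$$\frac{S^\pm(rT)}{2T^{3/2}}\xrightarrow{d}A^\pm(r)\equiv\int_0^r(r-u)\,dW^\pm(u),$$
where $W^+$ and $W^-$ are independent Brownian motions. The processes $A_s=(A^+-A^-)/2$ and $A_\theta=(A^++A^-)/2$ are independent. From (15),
$$T^{3/2}\Big(\frac{\hat s_r}{s_n}-1\Big)\xrightarrow{d}\frac{A_s(1)-A_s(r)/r}{1-r^2},\qquad T^{1/2}\,\frac{\hat\theta_r-\theta}{s_n}\xrightarrow{d}\frac{A_\theta(1)-A_\theta(r)}{1-r^2}$$
jointly, with the subtracted terms omitted at $r=0$. Direct integration gives
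$$\operatorname{Var}\{A^+(1)-A^+(r)/r\}=\frac{(1-r)^2}3,\qquad\operatorname{Var}\{A^+(1)-A^+(r)\}=\frac{(1-r)^2(1+2r)}3.$$
The two limits thus have variances $1/\{6(1+r)^2\}$ and $(1+2r)/\{6(1+r)^2\}$. Since $6T^3=9L$, the theorem follows. The kernel representation of $\hat\theta_0$ follows from (15) and (4). ∎

**Proof of Theorem 3.2.** Fix $\delta>0$, and put
$$b=c_nT,\qquad y_\pm=\theta\pm(1+\delta)\beta b,\qquad v=2(1+\delta)b,$$
all computed under $P$. Consider $\eta=a/(2\sqrt L)$ for fixed $a\in\mathbb R$.

Let the reduced observation $O_i$ record $x_i$. If $|u_i|\le v$, let it also record whether $y_i\le y_-$, whether $y_i>y_+$, and the value of $y_i$ when neither holds.

*Step 1: the bootstrap output depends only on the reduced data.* Suppose that a weight vector satisfies
$$f^w(x_0-v)\le y_-<f^w(x_0)\le y_+<f^w(x_0+v).\tag{16}$$
By (5), $\chi(y)\in(x_0-v,x_0+v]$ for all $y\in[y_-,y_+]$. Thus $\chi(y)$ is unchanged if $Y_y$ is maximized only over $[x_0-v,x_0+v]$. The increments of $Y_y$ on that interval are functions of the weights and the $O_i$. Hence so is
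$$f^w(x_0)=\inf\{y\in[y_-,y_+]:\chi(y)>x_0\}.$$

Under $P_\eta$, the failure of any one inequality in (16) is a deviation of $(1+\delta+o(1))T$ scale units at $x_0$ or at $x_0\pm v$. The corresponding pairs of model and point lie in $\mathcal P(2K)$ for large $n$. By Theorem 2.1, each failure has bootstrap probability
$$\exp\{-(1+\delta)^3L(1+o_p(1))\}=o_p(1/B).$$
A union bound and (14) show that, with $P_\eta$-probability tending to one, (16) holds for the unit weights and for all $B$ bootstrap weight vectors. On this event, $\tilde s_n$ equals a function of the $O_i$ and the weights, and this function does not depend on $a$. The weights are independent of the data and their law is free of $a$. It therefore suffices to consider randomized estimators based on $O_1,\dots,O_n$.

*Step 2: local asymptotic normality.* Let $1+\rho_i$ be the likelihood ratio of $O_i$ under $P_\eta$ relative to $P$. Then $E\rho_i=0$, and $\rho_i=0$ for $|u_i|>v$. For $|u_i|\le v$, the response is shifted by $\Delta_i=\eta\beta u_i+O(|\eta|b^2)$, and Assumption 3 gives
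$$\rho_i=\begin{cases}-g_0\Delta_i\lambda^{-1}\{1+O(b)\}&\text{if }y_i\le y_-,\\ g_0\Delta_i(1-\lambda)^{-1}\{1+O(b)\}&\text{if }y_i>y_+,\\ O(|\Delta_i|)&\text{otherwise.}\end{cases}$$
Within the window, $\rho_i-\eta\kappa u_ie_i$ is therefore always $O(|\eta|b)$. It is $O(|\eta|b^2)$ unless $|\epsilon_i|\le Cb$, an event of conditional probability $O(b)$. Consequently,
$$nE\{\rho_i-\eta\kappa u_ie_i1(|u_i|\le v)\}^2=O(n\eta^2b^4)=o(1).$$
By (4), $nE\rho_i^2\to a^2\mathcal I$, where $\mathcal I=(v/b)^3$. Since $\max_i|\rho_i|\to0$, under $P$ we have
$$\sum_i\log(1+\rho_i)=a\,\frac{\kappa}{2\sqrt L}\sum_{|u_i|\le v}u_ie_i-\frac{a^2\mathcal I}2+o_p(1),$$
and the coefficient of $a$ converges to $N(0,\mathcal I)$.

*Step 3: the bound.* For such an experiment, the Hájek–Le Cam theorem (van der Vaart and Wellner (1996, Theorem 3.11.5)) states that any estimators $\hat a_n$ satisfy
$$\sup_{F\text{ finite}}\ \liminf_{n\to\infty}\ \max_{a\in F}P_{a/(2\sqrt L)}(|\hat a_n-a|>q)\ge P(|N|>q\sqrt{\mathcal I}),\qquad q>0.\tag{17}$$
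Randomization is covered by including the weights among the observations.

Take $\hat a_n=6\sqrt L(\tilde s_n/s_n-1)$. We have $s_n(\eta)/s_n=1+a/(6\sqrt L)+O(1/L)$. For large $n$, the inequality $\sqrt L|\tilde s_n/s_n(\eta)-1|\le z$ therefore implies $|\hat a_n-a|\le6z+\delta$. Apply (17) with $q=6z+\delta$ and $\mathcal I=8(1+\delta)^3$, and let $\delta\downarrow0$. ∎

**Proof of Theorem 4.1.** (i) By (5), $\chi^*\le x$ exactly when $f^*(x)>\theta$. Let $t$ be as in Theorem 2.1, put $b=c_nt$, and apply that theorem at the points $x_0\pm b$.

The values of $h$, $g(0|\cdot)$ and $f'$ at these points differ from those at $x_0$ by factors $1+O(b)$. Also $|f(x_0\pm b)-\theta|=\beta b(1+O(b))$. The leading term of the expansion thus changes by $O(bt^3)=o(t^{3/2})$. The coefficients in the random term change by $O(b^2)$, which contributes variance $O(nb^5)=o(1)$. With
$$\tilde S^\pm(t)=\kappa\sum_iu_ie_i1(0<\pm u_i\le c_nt),$$
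we obtain
$$\log P^*(\chi^*>x_0+c_nt)=-\tfrac23t^3-\tilde S^+(t)+o_p(t^{3/2}),$$
$$\log P^*(\chi^*\le x_0-c_nt)=-\tfrac23t^3-\tilde S^-(t)+o_p(t^{3/2}).\tag{18}$$

For fixed $z$, the difference $\tilde S^\pm(T+zT^{-1/2})-\tilde S^\pm(T)$ has variance $O(T^{3/2})=o(T^3)$. The argument leading to (15) therefore applies with $r=1$, and it gives
$$\frac{\hat c}{c_n}-1=-\frac{\tilde S^+(T)+\tilde S^-(T)}{4T^3}+o_p(T^{-3/2}).$$
The numerator is asymptotically normal with variance $8T^3/3$. The ratio therefore has asymptotic variance $1/(6T^3)=1/(9L)$.

(ii) Let $b=c_nT$, $v=(1+\delta)b$ and $\eta=a/(2\sqrt L)$. Apply (18) under $P_\eta$, and (14) at the points $x_0\pm v$. By a union bound, $\hat\chi$ and all the $\chi_j^*$ lie in $(x_0-v,x_0+v]$ with probability tending to one.

On this event they can be computed by maximizing $Y_\theta$ over $[x_0-v,x_0+v]$. They are then functions of the weights and the reduced observations $O_i$, now defined with $y_-=y_+=\theta$. Step 2 of the preceding proof applies, with $\mathcal I=(1+\delta)^3$.

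Finally, $c_n(\eta)/c_n=1-a/(3\sqrt L)+O(1/L)$. Apply (17) to $\hat a_n=-3\sqrt L(\tilde c_n/c_n-1)$ with $q=3z+\delta$, and let $\delta\downarrow0$. ∎
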